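# WHICH POWERS CAN THE REGULARIZED SCHEME USE? SHARP THRESHOLDS FOR UNIFORMLY LIPSCHITZIAN ASYMPTOTICALLY DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which powers $U^{k_n}$ can replace $U^n$ in the regularized scheme of Mewomo and Taiwo for the split common fixed point problem. Here $U$ is a uniformly Lipschitzian asymptotically demicontractive mapping of a Hilbert space, the second mapping is demimetric on a smooth Banach space, and the usual demiclosedness and parameter conditions hold. We give a Diophantine condition on $k_n$ and the regularization parameters $\alpha_n$ that is sufficient for strong convergence on all such problems. It is also necessary when $\{\alpha_n\}$ is nonincreasing. In that case we settle all polynomial exponents: for example, $k_n=2n+1$ works exactly when $n\alpha_n\to0$, and $k_n=n^d$, $d\ge2$, works exactly when $n^{2/3}\alpha_n\to0$. These thresholds do not occur in finite dimensions or for strictly asymptotically pseudocontractive mappings.

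**Keywords.** asymptotically demicontractive mapping, demimetric mapping, Diophantine approximation, split common fixed point problem.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65J15, 11J71.

## 1. Introduction

We write $I$ for the identity and $Fix(U)$ for the fixed point set of a mapping $U$. Let $H$ be a real Hilbert space, $E$ a smooth real Banach space with normalized duality mapping $J$, and $A:H\to E$ a bounded linear operator. Given $U:H\to H$ and $T:E\to E$, the *split common fixed point problem* asks for a point of

$$\Gamma=\{x\in Fix(U):Ax\in Fix(T)\}.\tag{1.1}$$

It goes back to Censor and Segal [1] and contains the split feasibility problem of Censor and Elfving [2]. Moudafi [3] treated quasi-nonexpansive mappings. Taiwo et al. [4] treated demicontractive ones by a regularized method with adaptive step sizes.

For asymptotically nonexpansive mappings [5] and asymptotically demicontractive mappings [6], only the high powers of $U$ are well behaved. Following Schu [7], one applies $U^n$ at step $n$; see also [8, 9]. In this way Mewomo and Taiwo [10] proved strong convergence of

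$$x_{n+1}=\big((1-\tau)I+\tau U^{n}\big)\big(\alpha_nf(x_n)+(1-\alpha_n)(x_n-\gamma_nA^*J(I-T)Ax_n)\big),\tag{1.2}$$

where $U$ is asymptotically demicontractive, $T$ is demimetric and $f$ is a contraction.

Their proof recovers information about $U$ from two consecutive powers. Parity also appears in [10, Example 2.1]: the odd powers of $x\mapsto-3x$ are demicontractive and the even ones are not. It is therefore natural to ask:

*Does (1.2) still converge if only the odd powers of $U$ are used? More generally, which exponents $k_n$ can replace $n$?*

The closest earlier result known to us is due to Bruck, Kuczumow and Reich [11]; see also [12]. For the weakly convergent Mann iteration of mappings of asymptotically nonexpansive type, they allow exponents for which $\{n:k_{n+1}=k_n+1\}$ has bounded gaps. This condition excludes the odd numbers and the squares.

The obvious obstruction is a rotation whose $k_n$-th powers are close to the identity, as in the theory of Jamison sequences [13]. No rotation obstructs the odd numbers. Nevertheless, they can fail for $\alpha_n=1/(n+1)$, whereas they always succeed for $\alpha_n=1/((n+1)\log(n+2))$. The reason is that an asymptotically demicontractive mapping can move the iterate slowly from one rotation to another.

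We measure this effect by a *resonance length* $\ell_\delta(n)$. For uniformly Lipschitzian $U$ and under the assumptions of Section 3, we prove the following.

- The scheme converges strongly if, for every $\delta$, $\alpha_n\ell_\delta(n)^2\to0$ in a density sense (Theorem 3.1).
- If this condition fails and $\{\alpha_n\}$ is nonincreasing, there is a counterexample, even with $T=I$ and constant $f$ (Theorem 3.2).
- The exponents work for every $\{\alpha_n\}$ exactly when they satisfy a bounded Bézout identity (Corollary 3.1). The condition of [11] is a special case.
- Polynomial exponents work always, never, or, for nonincreasing $\{\alpha_n\}$, exactly below an explicit threshold (Corollary 3.2).

Two ideas are adapted from other subjects. The resonance length is modelled on the length scale in the Fefferman–Phong uncertainty principle [14, 15]. Averaging along an orbit to produce a unitary action is familiar from [16].

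Section 2 fixes definitions and tools. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2. Preliminaries

We use $\to$ for strong and $\rightharpoonup$ for weak convergence. The letters $c,C$ denote positive constants that may change from line to line, and $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$.

Let $\kappa\in[0,1)$, and let $\{\kappa_k\}\subset[1,\infty)$ tend to $1$. A mapping $U:H\to H$ is:

(i) *uniformly $L$-Lipschitzian*, where $L\ge1$, if $\|U^kx-U^ky\|\le L\|x-y\|$ for all $x,y,k$;

(ii) *$\kappa$-asymptotically demicontractive* if $Fix(U)\ne\emptyset$ and, for all $x$, $k$ and $p\in Fix(U)$,
$$\|U^kx-p\|^2\le\kappa_k^2\|x-p\|^2+\kappa\|x-U^kx\|^2;$$

(iii) *$\kappa$-strictly asymptotically pseudocontractive* if, for all $x,y,k$, the vector $v=(I-U^k)x-(I-U^k)y$ satisfies
$$(1-\kappa)\|v\|^2\le2\langle v,x-y\rangle+(\kappa_k^2-1)\|x-y\|^2.\tag{2.1}$$

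For $\beta<1$, a mapping $T:E\to E$ with a fixed point is *$\beta$-demimetric* if

$$\langle y-q,J(y-Ty)\rangle\ge\tfrac{1-\beta}2\|y-Ty\|^2\qquad(y\in E,\ q\in Fix(T)).\tag{2.2}$$

We call $I-U$ *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $Ux=x$, and likewise for $I-T$.

**Remark 2.1.** In [10] the domain of $U$ is a Banach space with smoothness constant at most $1/\sqrt2$. This gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$, and substituting $x\pm y$ for $x,y$ gives equality. So that space is a Hilbert space. Also, (i) is not among the stated hypotheses of [10, Theorem 3.1], but it is used in (3.18) of that paper. We assume it explicitly.

Fix positive integers $\{k_n\}$ and a sequence

$$\{\alpha_n\}\subset(0,1),\qquad\alpha_n\to0,\qquad\textstyle\sum_n\alpha_n=\infty.\tag{2.3}$$

For $S\subset\mathbb N$ put $\alpha(S)=\sum_{n\in S}\alpha_n$. A *block* is a finite set of consecutive positive integers, and a *window* is a block $B$ with $\alpha(B)\le2$. A set $S$ is *negligible* if

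$$\lim_{N\to\infty}\sup\{\alpha(S\cap B):B\text{ a window},\ \min B\ge N\}=0.$$

Finite unions of negligible sets are negligible. So is any set with boundedly many elements in each window.

Let $|x|_{\mathbb T}$ be the distance from $x\in\mathbb R$ to $\mathbb Z$, and let $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$. Then $4|x|_{\mathbb T}\le|1-\chi(x)|\le2\pi|x|_{\mathbb T}$.

**Definition 2.1.** For $0<\delta\le\frac12$, the *resonance length* $\ell_\delta(n)$ is the largest integer $m\in[1,n]$ for which some $\theta\in\mathbb R$ satisfies

$$|\theta|_{\mathbb T}\ge\delta,\qquad\sum_{|j-n|<m}|k_j\theta|_{\mathbb T}^2\le\frac1m.\tag{2.4}$$

The value $m=1$ always qualifies. If $m\ge2$ qualifies at $n$, then $m-1$ qualifies at $n\pm1$. Hence $|\ell_\delta(n+1)-\ell_\delta(n)|\le1$.

**Example 2.1.** Let $k_n=2n+1$. For no fixed $\theta\notin\mathbb Z$ does $|k_j\theta|_{\mathbb T}$ tend to $0$. However, $\theta=\frac12+\frac1{2k_n}$ gives $|k_j\theta|_{\mathbb T}\le|j-n|/k_n$. Therefore $\ell_{1/3}(n)\ge\lfloor\sqrt n\rfloor$.

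**Lemma 2.1.** *If $U$ is continuous and asymptotically demicontractive and $T$ is demimetric, then $\Gamma$ is closed and convex.*

*Proof.* If $z$ lies on a segment $[p,q]$ with $p,q\in Fix(U)$, averaging (ii) gives $(1-\kappa)\|U^kz-z\|^2\le(\kappa_k^2-1)\|p-q\|^2$. Thus $U^kz\to z$, and $Uz=z$ by continuity. So the closed set $Fix(U)$ is convex. The set $Fix(T)$ consists exactly of those $q$ that satisfy (2.2) for every $y$ (take $y=q$), so it is closed and convex too. $\square$

**Lemma 2.2** (Kirszbraun; see [17]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

## 3. Main Results

We make the following assumptions.

(a) $A:H\to E$ is bounded and linear, and $f:H\to H$ is a contraction with constant $\nu<1$.

(b) $U$ is uniformly $L$-Lipschitzian and $\kappa$-asymptotically demicontractive, $T$ is $\beta$-demimetric, $I-U$ and $I-T$ are demiclosed at $0$, and $\Gamma\ne\emptyset$.

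(c) $0<\tau<1-\kappa$ and $2\beta-1<\mu<1$.

(d) $\kappa_{k_n}^2-1=o(\alpha_n)$.

Starting from $x_1\in H$, define

$$\begin{cases}y_n=x_n-\gamma_nA^*J(I-T)Ax_n,\\ w_n=\alpha_nf(x_n)+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\tau)w_n+\tau U^{k_n}w_n,\end{cases}\qquad\gamma_n=\frac{(1-\mu)\|(I-T)Ax_n\|^2}{2\|A^*J(I-T)Ax_n\|^2},\tag{3.1}$$

with $\gamma_n=0$ if $TAx_n=Ax_n$. Otherwise the denominator is nonzero by (2.2).

By Lemma 2.1, the contraction $P_\Gamma f$ has a unique fixed point $x^*$, where $P_\Gamma$ is the metric projection. Equivalently, $x^*\in\Gamma$ and

$$\langle f(x^*)-x^*,x-x^*\rangle\le0\qquad(x\in\Gamma).\tag{3.2}$$

We call the pair $(\{k_n\},\{\alpha_n\})$ *admissible* if $x_n\to x^*$ for all spaces and data satisfying (a)–(d) and every $x_1$. Our criterion is:

**(R)** *For all $\delta\in(0,\frac12]$ and $\eta>0$, the set $S(\delta,\eta)=\{n:\alpha_n\ell_\delta(n)^2\ge\eta\}$ is negligible.*

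Put $\Phi_n=\|x_n-x^*\|^2$, $h_n=\langle f(x^*)-x^*,w_n-x^*\rangle$, and

$$q_n=\|y_n-x_n\|+\|w_n-U^{k_n}w_n\|,\qquad r_n=\|w_n-U^{k_n}w_n\|+\|w_{n+1}-w_n\|+\alpha_n.$$

**Lemma 3.1.** *The sequences in (3.1) are bounded, and $\|(I-T)Ax_n\|\le Cq_n$. There are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that*

$$\Phi_{n+1}\le(1-(1-\nu)\alpha_n)\Phi_n+\alpha_n(2h_n+\varepsilon_n)-cq_n^2.\tag{3.3}$$

*Moreover, for every window $B$,*

$$\sum_{n\in B}(q_n^2+r_n^2)\le C.\tag{3.4}$$

*Proof.* The definition of $\gamma_n$ gives $(1-\mu)\|(I-T)Ax_n\|\le2\|A\|\|y_n-x_n\|$ and $\|y_n-x_n\|^2=\frac{1-\mu}2\gamma_n\|(I-T)Ax_n\|^2$. By (2.2) and (ii),

$$\|y_n-x^*\|^2\le\Phi_n-\frac{1+\mu-2\beta}{1-\mu}\|y_n-x_n\|^2,\tag{3.5}$$

$$\Phi_{n+1}\le\big(1+\tau(\kappa_{k_n}^2-1)\big)\|w_n-x^*\|^2-\tau(1-\kappa-\tau)\|w_n-U^{k_n}w_n\|^2.\tag{3.6}$$

Together with (d), these give, for large $n$,

$$\|x_{n+1}-x^*\|\le\big(1-\tfrac{1-\nu}2\alpha_n\big)\|x_n-x^*\|+2\alpha_n\|f(x^*)-x^*\|.$$

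Boundedness follows. Next, the inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and convexity yield

$$\|w_n-x^*\|^2\le\alpha_n\nu^2\Phi_n+(1-\alpha_n)\|y_n-x^*\|^2+2\alpha_nh_n.$$

Combining this with (3.5), (3.6) and (d) proves (3.3). Summing (3.3) bounds $\sum_Bq_n^2$ uniformly over blocks with $\alpha(B)\le3$. Since $r_n\le C(q_n+q_{n+1}+\alpha_n+\alpha_{n+1})$, we obtain (3.4). $\square$

**Lemma 3.2.** *Let $g_n\ge0$ be such that $\{n:g_n\ge\varepsilon\}$ is negligible for each $\varepsilon>0$. Suppose that $z\in Fix(U)$ whenever $g_n\to0$ and $w_n\rightharpoonup z$ along a subsequence. Then $x_n\to x^*$.*

*Proof.* By (3.4), the sets $\{n:g_n+q_n\ge\varepsilon\}$ are negligible. Suppose that $\{n:h_n\ge\eta\}$ is not negligible for some $\eta>0$. Then along a subsequence we have $h_n\ge\eta$, $g_n+q_n\to0$ and $w_n\rightharpoonup z$. Thus $z\in Fix(U)$. Also $x_n\rightharpoonup z$ and $(I-T)Ax_n\to0$ along this subsequence, so $z\in\Gamma$. This contradicts (3.2).

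Partition $\mathbb N$ into consecutive windows $B_i$ with $\alpha(B_i)\ge1$. Since $\{h_n\}$ is bounded, the preceding paragraph shows that

$$t_i:=\sum_{n\in B_i}\alpha_n(2h_n^++\varepsilon_n)\to0.$$

By (3.3), $\Phi_{\min B_{i+1}}\le e^{-(1-\nu)}\Phi_{\min B_i}+t_i$, and $\Phi_n\le\Phi_{\min B_i}+t_i$ for $n\in B_i$. Hence $\Phi_n\to0$. $\square$

The next lemma extracts a single frequency from a stretch of the nonlinear iteration.

**Lemma 3.3.** *Given $L\ge1$ and $R,\varepsilon>0$, there are $\delta\in(0,\frac12]$ and $c_0>0$ with the following property. Let $U$ be uniformly $L$-Lipschitzian, $p\in Fix(U)$, and $B$ a block. For $j\in B$, let $w_j\in H$ and $r_j>0$ satisfy*

$$\|w_j-p\|\le R,\qquad\|U^{k_j}w_j-w_j\|\le r_j,\qquad\|w_{j+1}-w_j\|\le r_j\quad(\text{if }j+1\in B).$$

*Suppose that $|B|\sum_Br_j^2\le c_0^2$ and that $\|w_n-Uw_n\|\ge\varepsilon$ for some $n\in B$. Then there is $\theta$ with $|\theta|_{\mathbb T}\ge\delta$ and $|B|\sum_B|k_j\theta|_{\mathbb T}^2\le1$.*

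*Proof.* Put $b=\varepsilon/(16L^2)$. We take $c_0\le b/4$ and reduce it twice below. By Cauchy–Schwarz, $\sum_Br_j\le c_0$. Hence $\|w_j-Uw_j\|\ge\varepsilon/2$ for all $j\in B$.

Let $i\in B$ maximize $k_i/r_i$, and set $N=\lfloor b/r_i\rfloor k_i$. Then

$$N\ge\frac b{2c_0}\ge2,\qquad\frac{k_j}N\le\frac{2r_j}b\quad(j\in B),\qquad\|U^Nw_i-w_i\|\le\lfloor b/r_i\rfloor Lr_i\le Lb.\tag{3.7}$$

It follows that $\|U^{N+1}w_i-U^Nw_i\|\ge\varepsilon/2-2L^2b\ge\varepsilon/4$. Therefore

$$\|U^{t+1}w_i-U^tw_i\|\ge\frac\varepsilon{4L}\qquad(0\le t\le N).\tag{3.8}$$

Define $g:\mathbb Z\to\mathbb R$ by $g(t)=\sqrt{2/N}\sin(\pi t/N)$ for $0\le t\le N$, and $g(t)=0$ otherwise. Then $\|g\|_2=1$ and $\|g(\cdot+k)-g\|_2\le5k/N$.

Define $F_j\in\ell^2(\mathbb Z;H)$ by $F_j(t)=g(t)(U^tw_j-p)$ for $t\ge0$, and $F_j(t)=0$ for $t<0$. We have $\|F_j\|\le LR$, $\|F_{j+1}-F_j\|\le Lr_j$, and

$$\Big|\,\|F_j(\cdot+k)-F_j\|-\Big(\sum_{t\ge0}g(t)^2\|U^{t+k}w_j-U^tw_j\|^2\Big)^{1/2}\Big|\le\frac{5LRk}N.$$

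By (3.7) and (3.8), for $c_0$ small enough,

$$\|F_j(\cdot+k_j)-F_j\|\le L\Big(1+\frac{10R}b\Big)r_j,\qquad\|F_i(\cdot+1)-F_i\|\ge\frac\varepsilon{8L}.\tag{3.9}$$

Let $\varphi_j(\theta)=\|\sum_t\chi(t\theta)F_j(t)\|$, computed in the complexification of $H$, and put

$$Q(\theta)=\sum_{j,j+1\in B}(\varphi_{j+1}(\theta)-\varphi_j(\theta))^2+\sum_{j\in B}|k_j\theta|_{\mathbb T}^2\,\varphi_j(\theta)^2.$$

Parseval's identity and (3.9) give

$$|B|\int_0^1Q\le C_1c_0^2,\qquad\int_0^1|\theta|_{\mathbb T}^2\varphi_i^2\ge\varepsilon_1^2,$$

where $\varepsilon_1=\varepsilon/(16\pi L)$ and $C_1$ depends only on $L,R,\varepsilon$. Take $\delta=\min\{\frac12,\varepsilon_1/(2LR)\}$. Since $\int_0^1\varphi_i^2\le L^2R^2$ and $|\theta|_{\mathbb T}\le\frac12$, we get $\int_{|\theta|_{\mathbb T}\ge\delta}\varphi_i^2\ge3\varepsilon_1^2$.

Finally require $4C_1c_0^2<3\varepsilon_1^2$. Then some $\theta$ with $|\theta|_{\mathbb T}\ge\delta$ satisfies $4|B|Q(\theta)<\varphi_i(\theta)^2$. At this point,

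$$|\varphi_j-\varphi_i|\le\sqrt{|B|Q}<\varphi_i/2\qquad(j\in B).$$

Thus $\sum_B|k_j\theta|_{\mathbb T}^2\le4Q/\varphi_i^2<1/|B|$. $\square$

**Theorem 3.1.** *Assume (2.3), (a)–(d) and (R). Then the sequence generated by (3.1) converges strongly to the solution $x^*$ of (3.2).*

*Proof.* Fix $\varepsilon>0$ and let $G=\{n:\|w_n-Uw_n\|\ge\varepsilon\}$. By Lemma 3.2 and demiclosedness, it suffices to show that $G$ is negligible. Take $\delta,c_0$ from Lemma 3.3, with $p=x^*$ and $R>\sup_n\|w_n-x^*\|$, and write $\ell=\ell_\delta$. We claim that

$$\sum_{n\in G\cap B}\ell(n)^{-2}\le C\qquad\text{for every window }B.\tag{3.10}$$

Let $B_n=\{j\in\mathbb Z:|j-n|\le\ell(n)\}$. If $B_n\not\subset B$, then $\ell(n)$ exceeds the distance from $n$ to the nearer end of $B$. Such indices contribute at most $\pi^2/3$ to (3.10).

If $n\in G$ and $B_n\subset B$, then $\ell(n)+1\le n$, so (2.4) has no solution for $m=\ell(n)+1$. Lemma 3.3 therefore forces

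$$\sum_{j\in B_n}r_j^2>\frac{c_0^2}{3\ell(n)}.\tag{3.11}$$

Among these indices choose $n$ with least $\ell(n)=l$, and remove every $n'$ for which $B_{n'}$ meets $B_n$. Each removed index satisfies $\ell(n')\ge\max\{l,|n-n'|/2\}$. Their total contribution to (3.10) is thus at most

$$\frac{4l+1}{l^2}+8\sum_{t>2l}t^{-2}\le\frac9l\le\frac{27}{c_0^2}\sum_{j\in B_n}r_j^2.$$

Repeat until no index is left. The chosen blocks are disjoint, so (3.4) proves (3.10).

For every $\eta>0$ and every window $B$ we now have

$$\alpha(G\cap B)\le\alpha(S(\delta,\eta)\cap B)+C\eta.$$

By (R), $G$ is negligible. $\square$

For the converse we construct a mapping that makes the iterate follow the resonant frequencies when they are available. At other times the iterate is stored at frequencies close to $0$.

**Theorem 3.2.** *Suppose that $\{\alpha_n\}$ satisfies (2.3), is nonincreasing, and that (R) fails. For every $\tau\in(0,1)$ there are a separable Hilbert space $H$, points $u,x_1\in H$, and a uniformly Lipschitzian mapping $U:H\to H$ such that:*

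1. *$Fix(U)=\{0\}$, $\|Ux\|\le\|x\|$ for all $x$, and $I-U$ is demiclosed at $0$;*
2. *the sequence $x_{n+1}=((1-\tau)I+\tau U^{k_n})(\alpha_nu+(1-\alpha_n)x_n)$ satisfies $\limsup_n\langle x_n,u\rangle>0$.*

*Consequently, for nonincreasing $\{\alpha_n\}$, admissibility is equivalent to (R).*

*Proof.* The last assertion follows from the others and Theorem 3.1, on taking $A=T=I$, $f\equiv u$, $\kappa=0$ and $\kappa_k\equiv1$. Fix $\delta,\eta$ such that $S=S(\delta,\eta)$ is not negligible.

**Step 1: a drifting frequency.** Choose $n_1$ with $\alpha_{n_1}\le\eta/4$, and define

$$m_i=\Big\lfloor\tfrac12\sqrt{\eta/\alpha_{n_i}}\Big\rfloor,\qquad n_{i+1}=n_i+m_i,\qquad B_i=[n_i,n_{i+1})\cap\mathbb N.$$

The $m_i$ are nondecreasing and tend to infinity. We have $m_i\asymp\alpha_{n_i}^{-1/2}$ and $\alpha(B_i)\ge m_i\alpha_{n_{i+1}}$. So the inequality $x\le2(x-y)+y^2/x$, valid for $x>0$, gives

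$$\frac1{m_i}\le C\big(\sqrt{\alpha_{n_i}}-\sqrt{\alpha_{n_{i+1}}}+\alpha(B_i)\big).\tag{3.12}$$

For $i\ge2$, let $\phi_i$ equal $1$ on $[n_i,n_{i+1}]$, vanish outside $(n_{i-1},n_{i+1}+m_i)$, and be affine on the two remaining intervals. We choose $\theta_i\notin\mathbb Z$ with

$$\sum_j\phi_i(j)^2|k_j\theta_i|_{\mathbb T}^2\le\frac1{m_i}.\tag{3.13}$$

If $B_i$ contains some $n\in S$, then $\ell_\delta(n)\ge2m_i$, while $\phi_i(j)\neq0$ implies $|j-n|<2m_i$. In this case (2.4) provides $\theta_i$ with $|\theta_i|_{\mathbb T}\ge\delta$. Otherwise we take $\theta_i>0$ small enough.

Let $\mathcal K=\ell^2(\{2,3,\dots\};\mathbb C)$, regarded as a real Hilbert space. Let $V$ multiply the $i$-th coordinate by $\chi(\theta_i)$, and put $\zeta_n=(\phi_i(n))_i$. For $n\ge n_2$ we have $1\le\|\zeta_n\|\le\sqrt3$. If also $n\in S$, then $\|\zeta_n-V\zeta_n\|\ge4\delta$. Set

$$\rho_n^2=\|\zeta_{n+1}-\zeta_n\|^2+\|V^{k_n}\zeta_n-\zeta_n\|^2.$$

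The $i$-th coordinate contributes to $\rho_n^2$ only for $n\in B_{i-1}\cup B_i\cup B_{i+1}$. By (3.13), its total contribution is at most $(2+4\pi^2)/m_{i-1}$. Hence $\rho_n\to0$.

All but at most four of the coordinates that contribute to a given window $B$ satisfy $B_{i-1}\subset B$. So (3.12) gives $\sum_B\rho_n^2\le C$. Define

$$\sigma_n^2=\sum_{j\ge1}(1-\tau)^{|n-j|}(\rho_j^2+\alpha_j).$$

Then $\sigma_n\to0$ and, for all $n$ and all windows $B$,

$$\sigma_n^2\ge\rho_n^2+\alpha_n,\qquad1-\tau\le\frac{\sigma_{n+1}^2}{\sigma_n^2}\le\frac1{1-\tau},\qquad\sum_{j\in B}\sigma_j^2\le C.\tag{3.14}$$

**Step 2: the trajectory.** Let $H=\mathbb R\oplus\mathcal K\oplus\ell^2$, and let $\{e_n\}$ be the standard basis of the real space $\ell^2$. Put $u=(1,0,0)$ and $W(t,\xi,\psi)=(t,V\xi,-\psi)$. The operator $W$ is orthogonal, and $Fix(W)=\mathbb Ru$.

For $n\ge n_2$, let $o_n=(0,\zeta_n,\sigma_ne_n)$, and let $\omega_n$ be the unit vector in the direction of $\|o_n-Wo_n\|u+o_n$. The latter vector has norm between $1$ and $C$. Put $\lambda_n=\langle\omega_n,u\rangle=\|\omega_n-W\omega_n\|$. By Step 1,

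$$\|\omega_{n+1}-\omega_n\|+\|W^{k_n}\omega_n-\omega_n\|\le C_0\sigma_n,\qquad\lambda_n\ge c\sigma_n,\qquad\lambda_n\ge c\ \text{ if }n\in S.\tag{3.15}$$

Let $K=C_0^2/\tau$, and choose $N\ge n_2$ with $(K+1)\sigma_n^2\le\tau/2$ for $n\ge N$. Starting from $a_N=1$ and $p_N=0$, define

$$b_n=(1-\alpha_n)a_n,\qquad a_{n+1}=(1-K\sigma_n^2)b_n+\tau\alpha_n\lambda_n,$$

$$s_n=\alpha_n+(1-\alpha_n)p_n,\qquad p_{n+1}=(1-\tau)s_n.$$

Then $0<a_n\le1$. For $n\ge N$ put

$$x_n=a_n\omega_n+p_nu,\qquad w_n=b_n\omega_n+s_nu,\qquad v_n=\frac{a_{n+1}\omega_{n+1}-(1-\tau)b_n\omega_n}\tau.$$

By construction,

$$w_n=\alpha_nu+(1-\alpha_n)x_n,\qquad x_{n+1}=(1-\tau)w_n+\tau v_n.\tag{3.16}$$

We have $a_{n+1}\ge(1-(K+1)\sigma_n^2)a_n+\tau\alpha_n\lambda_n$. So (3.14) gives, for every window $[m,n)$ with $m\ge N$,

$$a_n\ge c\sum_{m\le j<n}\alpha_j\lambda_j.\tag{3.17}$$

There are arbitrarily distant windows $B$ with $\alpha(S\cap B)\ge c$. Apply (3.17) with $m=\min B$ and $n=\max(S\cap B)$. Since $\langle x_n,u\rangle\ge a_n\lambda_n$, we obtain

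$$\limsup_n\langle x_n,u\rangle>0.\tag{3.18}$$

It remains to construct $U$ with $U^{k_n}w_n=v_n$.

**Step 3: two estimates.** For $j<n$ we have $\lambda_j\ge c\sqrt{\alpha_j}\ge c\sqrt{\alpha_n}$. Applying (3.17) to a window with $\alpha([m,n))\ge1$ gives $a_n\ge c\sqrt{\alpha_n}$ for large $n$, hence for all $n\ge N$ after reducing $c$. Thus $d_n:=\sigma_na_n\ge c\alpha_n$, and

$$|a_{n+1}-b_n|+|a_n-b_n|\le Cd_n.$$

In particular $a_{n+1}/a_n\to1$. By (3.14), $d_{n+1}\asymp d_n$ and $\limsup_n(1-\tau)d_n/d_{n+1}<1$. The recursion $s_{n+1}\le\alpha_{n+1}+(1-\tau)s_n$ now yields $s_n\le Cd_n$. Together with (3.15), this proves

$$\|v_n-b_n\omega_n\|+\|v_n-W^{k_n}w_n\|\le Cd_n.\tag{3.19}$$

Next let $M_n=b_n+\alpha_n\lambda_n$. Then $a_{n+1}\le M_n\le\langle w_n,\omega_n\rangle\le\|w_n\|$, and

$$a_{n+1}-(1-\tau)b_n=\tau M_n-K\sigma_n^2b_n\in[0,\tau M_n].$$

Therefore

$$\begin{aligned}\tau^2\|v_n\|^2&=(a_{n+1}-(1-\tau)b_n)^2+(1-\tau)a_{n+1}b_n\|\omega_{n+1}-\omega_n\|^2\\&\le\tau M_n(\tau M_n-K\sigma_n^2b_n)+C_0^2\sigma_n^2M_nb_n=\tau^2M_n^2.\end{aligned}$$

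This proves

$$\|v_n\|\le\|w_n\|.\tag{3.20}$$

**Step 4: the mapping.** Write $\psi^\pm$ for the coordinatewise positive and negative parts of $\psi\in\ell^2$. For $M\ge1$, let $Z$ be the set of $x=(t,\xi,\psi)$ such that

$$\|\psi^+\|\le M\|\psi^-\|,\qquad\|\psi^-\|\le M\|\psi^+\|,\qquad|t|\le M\|x-Wx\|.$$

This is a closed, nonconvex cone, and $WZ=Z$.

Let $\Pi(y,r)$ denote the projection of $y$ onto the closed ball of radius $r$ about $0$. It is jointly Lipschitz in $(y,r)$. Given $x$, first replace $\psi$ by

$$\Pi(\psi^+,M\|\psi^-\|)-\Pi(\psi^-,M\|\psi^+\|).$$

Then, for the resulting point $x'$, replace $t$ by $\Pi(t,M\|x'-Wx'\|)$. Since $x'-Wx'$ does not depend on $t$, this defines a Lipschitz retraction $R_0$ of $H$ onto $Z$.

The third component of $v_n$ has exactly one positive and one negative coordinate, both of size $\asymp d_n$. Hence $\|v_n-Wv_n\|\ge cd_n$. By (3.19) and the identity $\lambda_n=\|\omega_n-W\omega_n\|$,

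$$|\langle v_n,u\rangle|\le b_n\lambda_n+Cd_n\le\|v_n-Wv_n\|+3Cd_n.$$

So we can fix $M$ such that $v_n\in Z$ for all $n\ge N$. Put $z_n=W^{-k_n}v_n\in Z$. By (3.19), $\|z_n-w_n\|\le Cd_n$.

For $n=N-1,\dots,1$, put $z_n=v_n=0$ and define $w_n,x_n$ by solving (3.16) backwards. The third components of $w_1,\dots,w_N$ are then distinct positive multiples of $e_N$. For $n\ge N$, the third component of $w_n$ is a positive multiple of $e_n$ of size $\asymp d_n$. The function $\|\psi^+\|-M\|\psi^-\|$ is $(1+M)$-Lipschitz and nonpositive on $Z$. It follows that every $w_n$ has positive distance from $Z\cup\{w_m:m\ne n\}$, and that

$$\|z_n-w_n\|\le C\operatorname{dist}\big(w_n,\,Z\cup\{w_m:m\ne n\}\big)\qquad(n\ge1).$$

Thus the mapping that is the identity on $Z$ and sends each $w_n$ to $z_n$ is Lipschitz. Extend it to $R_1:H\to H$ by Lemma 2.2, and set

$$Rx=\Pi(R_0R_1x,\|x\|),\qquad U=WR.$$

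Then $R$ is a Lipschitz retraction onto $Z$ with $\|Rx\|\le\|x\|$. By (3.20), $Rw_n=z_n$. Since $WZ=Z$, we have $U^k=W^kR$ for all $k\ge1$. So $U$ is uniformly Lipschitzian, $\|Ux\|\le\|x\|$, and $U^{k_n}w_n=v_n$. Assertion 2 now follows from (3.16) and (3.18).

Finally, suppose that $x^j\rightharpoonup x$ and $x^j-Ux^j\to0$. The points $y^j=Ux^j$ lie in $Z$, converge weakly to $x$, and satisfy

$$y^j-Wy^j=Ux^j-Uy^j\to0.$$

Hence $x\in Fix(W)=\mathbb Ru$. The last inequality defining $Z$ gives $\langle x,u\rangle=0$, so $x=0$. This proves both demiclosedness and $Fix(U)=\{0\}$. $\square$

We now apply the criterion.

**Corollary 3.1.** *The following are equivalent.*

1. *$(\{k_n\},\{\alpha_n\})$ is admissible for every $\{\alpha_n\}$ satisfying (2.3).*
2. *For each $\delta$, the sequence $\ell_\delta$ is bounded.*
3. *There is $M\in\mathbb N$ such that, for every $n$, some integers $b_0,\dots,b_M\in[-M,M]$ satisfy $\sum_{j=0}^Mb_jk_{n+j}=1$.*

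*Proof.* Theorem 3.1 gives $2\Rightarrow1$.

If 2 fails for some $\delta$, choose $0=n_0<n_1<\cdots$ such that the integers $m_i=\lfloor\ell_\delta(n_i)/2\rfloor\ge2$ increase strictly and $n_i-m_i\ge n_{i-1}$. Put $\alpha_n=1/m_i$ for $n_{i-1}<n\le n_i$. The windows $(n_i-m_i,n_i]$ have $\alpha$-mass $1$ and lie in $S(\delta,1)$. By Theorem 3.2, statement 1 fails.

Assume 3. If $m=\ell_\delta(n)>M$, then (2.4) gives $\delta\le M(M+1)m^{-1/2}$. This proves 2.

Assume 2, fix an integer $m>\sup\ell_{1/6}$, and let $n\ge m$. Consider the Riesz-type product

$$F(\theta)=\prod_{|j-n|<m}\cos^{2Q}(\pi k_j\theta),\qquad Q\in\mathbb N.$$

Its frequencies have the form $\sum b_jk_j$ with $|b_j|\le Q$. Its factors have nonnegative Fourier coefficients, so $\int_0^1F\ge(2Q+1)^{-2m}$. For $|\theta|_{\mathbb T}\ge\frac16$, the failure of (2.4) and the bound $\cos^2\pi x\le\exp(-4|x|_{\mathbb T}^2)$ give $F(\theta)\le e^{-4Q/m}$. Consequently,

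$$\int_0^1F(\theta)\cos2\pi\theta\,d\theta\ge\tfrac12(2Q+1)^{-2m}-\tfrac32e^{-4Q/m}>0$$

for some $Q$ depending only on $m$. Thus $1$ is a frequency of $F$, which proves 3. $\square$

Condition 3 covers $k_n=n$ and the exponents of [11]. It also covers $k_n=2^n+1$, since $2k_n-k_{n+1}=1$.

**Polynomial exponents.** Let

$$k_n=P(n),\qquad P(x)=\sum_{i=0}^dc_i\binom xi,\qquad c_i\in\mathbb Z,\quad c_d\ge1,\quad d\ge1,\tag{3.21}$$

where $P(n)\ge1$ on $\mathbb N$. Every integer-valued polynomial has an expansion of this kind in binomial coefficients.

If a prime $q$ divides all $c_i$, no $\{\alpha_n\}$ is admissible: take for $U$ the planar rotation through $2\pi/q$, with $A=T=I$ and $f\equiv u\neq0$. Otherwise, let $s$ be the largest index with $\gcd(c_s,\dots,c_d)=1$.

**Corollary 3.2.** *If $s=d$, the exponents (3.21) are admissible for every $\{\alpha_n\}$ satisfying (2.3). If $s<d$ and $\{\alpha_n\}$ is also nonincreasing, they are admissible if and only if*

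$$n^{2/(s+2)}\alpha_n\to0.$$

For nonincreasing $\{\alpha_n\}$ this gives, for example:

| $k_n$ | $s$ | admissible exactly when |
|---|---|---|
| $n$ or $n(n+1)/2$ | $d$ | always |
| $2n+1$ | $0$ | $n\alpha_n\to0$ |
| $n^d$, $d\ge2$ | $1$ | $n^{2/3}\alpha_n\to0$ |
| $\binom n2+2\binom n3+1$ | $2$ | $n^{1/2}\alpha_n\to0$ |

*Proof.* Let $\Delta$ be the forward difference, and put

$$D_i=\Delta^iP(n)=\sum_{l\ge i}c_l\binom n{l-i}.$$

For large $n$ we have $D_i\asymp n^{d-i}$. Also $\gcd(D_i,\dots,D_d)=\gcd(c_i,\dots,c_d)$.

*Upper bound.* Suppose that (2.4) holds with $m$ large in terms of $P$ and $\delta$. For $|j-n|<m$, write $\theta P(j)$ as an integer plus $\epsilon_j$, with $|\epsilon_j|\le m^{-1/2}$. The differences $\Delta^{d+1}\epsilon_j$ are integers of modulus less than $1$, so they vanish. Hence $\epsilon_j=\Theta((j-n)/m)$ for a real polynomial $\Theta$ of degree at most $d$.

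By (2.4), $\frac1m\sum_{|h|<m}\Theta(h/m)^2\le m^{-2}$. These quadratic forms converge to $\int_{-1}^1\Theta^2$ on the finite-dimensional space of such polynomials. So the coefficients of $\Theta$ are $O(1/m)$. Taking differences gives

$$|\theta D_i|_{\mathbb T}\le Cm^{-1-i}\qquad(0\le i\le d).\tag{3.22}$$

As $D_d=c_d$, we can write $\theta=a/c_d+\xi$ with $a\in\mathbb Z$ and $|\xi|\le C/m<\delta$. Thus $a/c_d\notin\mathbb Z$. This is impossible if $s=d$, so $\ell_\delta$ is then bounded.

Let $s<d$. The largest $i$ with $aD_i/c_d\notin\mathbb Z$ satisfies $s\le i<d$, and (3.22) gives $|\xi|D_i\ge1/(2c_d)$. Let $l$ be the largest index with $|\xi|D_l\ge1/(2c_d)$. Then $i\le l<d$. Since $aD_{l+1}/c_d\in\mathbb Z$ and $|\xi|D_{l+1}<\frac12$,

$$\frac cn\le|\xi|D_{l+1}=|\theta D_{l+1}|_{\mathbb T}\le Cm^{-2-s}.$$

Therefore $\ell_\delta(n)\le Cn^{1/(s+2)}$, with $C$ depending on $P$ and $\delta$.

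*Lower bound.* Let $s<d$, and let $q$ be a prime dividing $c_{s+1},\dots,c_d$. Start from $\theta=1/q$. For $i=s,s-1,\dots,0$ in turn, change $\theta$ by at most $1/D_i$ so as to make $\theta D_i$ an integer. The final value satisfies $|\theta-1/q|\le C/n$ and

$$|\theta D_i|_{\mathbb T}\le C/n\quad(i\le s),\qquad|\theta D_i|_{\mathbb T}\le Cn^{s-i}\quad(i>s).$$

Newton's formula $P(n+h)=\sum_iD_i\binom hi$ gives $|\theta P(n+h)|_{\mathbb T}\le Cm^{s+1}/n$ for $|h|<m\le n$. So, for large $n$, (2.4) holds with $\delta=1/(2q)$ whenever $m\le cn^{1/(s+2)}$.

*Conclusion.* The upper bound and Theorem 3.1 give the sufficiency statements. Conversely, suppose that $n^{2/(s+2)}\alpha_n\ge\eta>0$ for infinitely many $n$. For large such $n$, monotonicity and the lower bound show that the block $[n/2,n]$ lies in $S(1/(2q),c\eta)$ and has $\alpha$-mass at least $\eta/2$. Hence (R) fails, and Theorem 3.2 applies. $\square$

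Our last result shows that these thresholds belong to the asymptotically demicontractive class in infinite dimensions. In particular, no planar rotation can detect them.

**Proposition 3.1.** *Assume (2.3), (a)–(d) and (3.21), with $\gcd(c_0,\dots,c_d)=1$. If $\dim H<\infty$, or if $U$ is $\kappa$-strictly asymptotically pseudocontractive, then $x_n\to x^*$.*

*Proof.* We apply Lemma 3.2 with $g_n=r_n+\dots+r_{n+d}$. Its first hypothesis follows from (3.4). Suppose that $g_n\to0$ and $w_n\rightharpoonup z$ along a subsequence. Along it,

$$U^{k_{n+j}}w_n-w_n\to0\qquad(0\le j\le d).\tag{3.23}$$

Whenever $a\pm b\ge0$, we have $\|U^{a\pm b}w-w\|\le\|U^aw-w\|+L\|U^bw-w\|$. Since $c_d=\Delta^dk_n$, it follows that $U^{lc_d}w_n-w_n\to0$ for each $l\in\mathbb N$.

If $\dim H<\infty$, uniform Lipschitz continuity gives $U^{c_d}z=z$ and $U^{k_{n+j}}z\to z$.

In the other case, the usual demiclosedness argument (compare [18]) applies. Inequality (2.1) with $x=z$, $y=w_n$ and $k=lc_d$ gives $\|z-U^{lc_d}z\|^2\le C(\kappa_{lc_d}^2-1)$. Letting $l\to\infty$ and using continuity, we get $U^{c_d}z=z$. The vectors $U^{k_{n+j}}z$ therefore range over a finite set. Now (2.1) with $k=k_{n+j}$ and (3.23) again give $U^{k_{n+j}}z\to z$.

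In both cases the orbit of $z$ is finite, so $z$ is fixed by $U^{k_n},\dots,U^{k_{n+d}}$ for some $n$. These exponents have greatest common divisor $\gcd(D_0,\dots,D_d)=1$. Hence $Uz=z$. $\square$

## 4. Conclusion

For uniformly Lipschitzian asymptotically demicontractive mappings, the powers that the regularized scheme can use are governed by the product $\alpha_n\ell_\delta(n)^2$. The criterion is sufficient for all regularization sequences satisfying (2.3), and we proved it necessary for nonincreasing ones. In particular, the odd powers can fail with the standard choice $\alpha_n=1/(n+1)$, while every choice with $n\alpha_n\to0$ succeeds under assumptions (a)–(d). Whether (R) remains necessary without monotonicity is left open.

## REFERENCES

[1] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587–600.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221–239.

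[3] A. Moudafi, A note on the split common fixed-point problem for quasi-nonexpansive operators, Nonlinear Anal. 74 (2011), 4083–4087.

[4] A. Taiwo, O.T. Mewomo, A. Gibali, Simple strong convergent method for solving split common fixed point problem, J. Nonlinear Var. Anal. 5 (2021), 777–793.

[5] K. Goebel, W.A. Kirk, A fixed point theorem for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 35 (1972), 171–174.

[6] Q. Liu, Convergence theorems of the sequence of iterates for asymptotically demicontractive and hemicontractive mappings, Nonlinear Anal. 26 (1996), 1835–1842.

[7] J. Schu, Iterative construction of fixed points of asymptotically nonexpansive mappings, J. Math. Anal. Appl. 158 (1991), 407–413.

[8] K.K. Tan, H.K. Xu, Fixed point iteration processes for asymptotically nonexpansive mappings, Proc. Amer. Math. Soc. 122 (1994), 733–739.

[9] Y. Wang, X. Wu, C. Pan, The iterative solutions of split common fixed point problem for asymptotically nonexpansive mappings in Banach spaces, Fixed Point Theory Appl. 2020 (2020), 18.

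[10] O.T. Mewomo, A. Taiwo, A regularized scheme for the split common fixed point problem of asymptotically demicontractive and demimetric mappings in Banach spaces, Appl. Set-Valued Anal. Optim. 6 (2024), 87–101.

[11] R. Bruck, T. Kuczumow, S. Reich, Convergence of iterates of asymptotically nonexpansive mappings in Banach spaces with the uniform Opial property, Colloq. Math. 65 (1993), 169–179.

[12] W.M. Kozlowski, Fixed point iteration processes for asymptotic pointwise nonexpansive mappings in Banach spaces, J. Math. Anal. Appl. 377 (2011), 43–52.

[13] C. Badea, S. Grivaux, Unimodular eigenvalues, uniformly distributed sequences and linear dynamics, Adv. Math. 211 (2007), 766–793.

[14] C. Fefferman, The uncertainty principle, Bull. Amer. Math. Soc. 9 (1983), 129–206.

[15] Z. Shen, $L^p$ estimates for Schrödinger operators with certain potentials, Ann. Inst. Fourier 45 (1995), 513–546.

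[16] I. Aharoni, B. Maurey, B.S. Mityagin, Uniform embeddings of metric spaces and of Banach spaces into Hilbert spaces, Israel J. Math. 52 (1985), 251–265.

[17] Y. Benyamini, J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[18] M.O. Osilike, A. Udomene, D.I. Igbokwe, B.G. Akuchu, Demiclosedness principle and convergence theorems for $k$-strictly asymptotically pseudocontractive maps, J. Math. Anal. Appl. 326 (2007), 1334–1345.
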